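# Complexity-Based Induction with a Distant Horizon: Limit Measures and Convergence Theorems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Solomonoff's 1978 paper on universal prediction describes a distribution $Q_N$, due to Fine, that predicts a binary sequence up to a horizon $N$ fixed in advance. It leaves open whether $Q_N$ converges as $N$ grows. We show that it does not, for any universal machine, and determine its subsequential limits up to null sets. Each limit has the same null sets as a mixture of all measures computable from members of a countable Scott ideal containing the halting problem, and every such ideal occurs. A limit predicts a coin of bias $0<p<1$ with finite expected total squared error exactly when $p$ belongs to its ideal. Convergence holds along every set of horizons whose shortest programs form a cohesive set, and only along unions of boundedly many such sets. The Turing degrees of the limits are exactly the degrees $\geqslant 0''$. If the horizon is instead moved as the data arrive, a recursively enumerable oracle can schedule it so that every computable source has finite expected total squared error if and only if that oracle computes the halting problem.**

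## I. Introduction

In 1978 Solomonoff [1] proved that his normalized universal measure predicts every computable source with finite expected total squared error. Section V of that paper describes a second method with the same guarantee, suggested by Fine. One fixes a horizon $N$, weights the strings of length $N$ by Chaitin's probability given $N$, and predicts with the marginals of the resulting distribution $Q_N$. The error bound is independent of $N$, but Solomonoff left open whether the distribution itself settles as $N$ grows.

It does not. By compactness, however, it has limits along subsequences, and each is a normalized measure on infinite sequences for which Solomonoff's theorem holds. We ask what these measures are. What can a universal predictor learn once it has been told that the data will end at a particular, very distant time?

The closest earlier results concern complexity conditional on a large integer. Vereshchagin [3] for plain complexity, and Bienvenu, Muchnik, Shen, and Vereshchagin [4] for prefix and a priori complexity, showed that its upper limit is, within a constant, complexity relative to the halting problem $0'$. Downey, Liu, Ng, and Turetsky [5] proved the prefix formula when the condition is a shortest program, as it is in Fine's method. These formulas treat one string at a time, and the integers attaining the upper limit vary with the string. They suggest that a distant horizon acts as the oracle $0'$. We will see that any one convergent sequence of horizons supplies strictly more, and will say exactly how much it can supply.

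Section II gives the definitions. Section III shows that convergence requires an extremely thin set of horizons, a bounded union of cohesive sets.

Sections IV and V contain the main result. The sequences to which a limit gives positive probability form a countable *Scott ideal* containing $0'$, that is, a class closed under computation and under choosing paths through infinite binary trees. The ideal determines the limit up to null sets, and every such ideal occurs. Countable Scott ideals are the families of sets coded in countable nonstandard models of Peano arithmetic, by a theorem going back to Scott [6].

Section VI determines the Turing degrees of the limits. Each computes the second jump $0''$, although some give that sequence probability zero.

Section VII considers horizons that recede as the data arrive. No recursive schedule preserves the convergence theorem, but a schedule computable from $0'$ does.

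## II. Fine's Distribution and Its Limit Measures

Strings and sequences are binary, and integers are identified with strings. We write $\Lambda$ for the null string, $|x|$ for length, $y\succeq x$ when $x$ is a prefix of $y$, and $X(n)$ for the first $n$ bits of a sequence $X$. The recursively enumerable (r.e.) sets of strings are $W_0,W_1,\ldots$, and the partial recursive functions on strings are $\varphi_0,\varphi_1,\ldots$. "Semicomputable" means computably approximable from below, and lg is the logarithm to base 2.

Fix any universal prefix computer $U(r,t)$ in Chaitin's sense [2], and let
$$m(y|t)=\sum_{U(r,t)=y}2^{-|r|}.$$
The *name* $t_N$ of an integer $N$ is $N^*$, the lexicographically first of the shortest $r$ with $U(r,\Lambda)=N$. This is the convention of [1] and [2]. All our theorems also hold with the simpler convention $t_N=N$. In either case there is a partial recursive $\nu$ with $\nu(t_N)=N$. Put
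$$q(x|t)=\sum_{|y|=\nu(t),\ y\succeq x}m(y|t),\tag{1}$$
with value zero if $\nu(t)$ is undefined. This function is semicomputable, and $q_s$ will denote the part of the sum found by stage $s$. Fine's distribution [1, (29)] is
$$Q_N(x)=q(x|t_N)/q(\Lambda|t_N),\qquad |x|\leqslant N.\tag{2}$$

A *weight function* is a semicomputable $a(y,t)\geqslant0$ with $\sum_y a(y,t)\leqslant1$ for every $t$. The coding theorem [2] provides a $c>0$ such that, whenever $a(y,t)>0$, some $r$ with $U(r,t)=y$ has $2^{-|r|}\geqslant c\,a(y,t)$. Cutting each $y$, or padding it with zeros, to length $\nu(t)$ turns one weight function into another. Hence for each weight function there is a rational $c>0$ such that
$$q(x|t)\geqslant c\sum_{y\succeq x}a(y,t)\qquad\text{for all names } t \text{ and all } |x|\leqslant\nu(t).\tag{3}$$
Putting all the weight on one string $x$ shows that $q(x|t_N)$ has a positive lower bound for $N\geqslant|x|$. In particular $c_0\leqslant q(\Lambda|t_N)\leqslant1$ for some rational $c_0>0$.

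We call $L$ a *limit measure* if there is an infinite set $A$ of horizons such that $Q_N(x)\to L(x)$ for every $x$ as $N\to\infty$ in $A$. It is a probability measure, positive on every string.

For probability measures $P$ and $Q$, with $Q$ positive, let
$$\mathrm{Err}(P,Q)=E_P\sum_{i\geqslant0}\bigl(P(0|X(i))-Q(0|X(i))\bigr)^2,\qquad D_n(P,Q)=E_P\lg\frac{P(X(n))}{Q(X(n))}.$$
Solomonoff showed [1, proof of Theorem 3] that $D_{i+1}-D_i$ is the expected divergence between the conditional probabilities after $i$ bits, so that it is nonnegative, and that
$$\mathrm{Err}(P,Q)\leqslant\ln\sqrt2\;\sup_n D_n(P,Q).\tag{4}$$

We need three facts from recursion theory. First, an isolated path of a computable binary tree is computable, and so is an atom of a computable measure. Both statements hold relative to any oracle.

Second, an infinite set $C$ is *cohesive* if every r.e. set contains either finitely many or almost all of its members. Here and below, "almost all" means all but finitely many. Every infinite set has a cohesive subset [10, Ch. 12].

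Third, there is an infinite set $T$ of names such that
$$\{e: W_e\cap T\neq\emptyset\}\ \text{ is computable from } 0'.\tag{5}$$
Such a set is called *semilow*. If $t_N=N$, the set of all names will do. For $t_N=N^*$, Appendix A derives the fact from a result of [5].

## III. The Horizons Along Which $Q_N$ Converges

*Theorem 1:* Let $A$ be an infinite set of horizons and $C$ the set of their names. If $C$ is cohesive, then $Q_N$ converges along $A$. Conversely, if $Q_N$ converges along $A$, then $C$ is a union of at most $R$ cohesive sets, where $R$ is a constant independent of $A$.

The first assertion is immediate. If $q(x|t)$ had no limit on $C$, then for some rational $r$ the r.e. set $\{t:q(x|t)>r\}$ would divide $C$ into two infinite parts. So the numerator and denominator of (2) converge, the latter to a number $\geqslant c_0$.

For the converse we show that rough values of the limit almost determine which r.e. sets contain the name of the horizon. Let $\pi_n(t)$ be the $n$-bit string recording which of $W_0,\ldots,W_{n-1}$ contain $t$. Let $u_j=0^j1$. These strings are incomparable, so $\sum_jq(u_j|t)\leqslant1$.

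Given a function $F$ with positive rational values and a rational $\gamma$, say that an infinite set $C$ of names *fits $F$ within $\gamma$* if, for each $j$,
$$F(j)<q(u_j|t)\leqslant\gamma F(j)\qquad\text{for almost all }t\in C.\tag{6}$$
The next two lemmas assume (6).

*Lemma 1:* There is a function $d$, computable from $F$, such that for each $n$ we have $\varphi_{d(n)}(t)=\pi_n(t)$ for almost all $t\in C$.

*Lemma 2:* From $F$, $d$, and $n$ one can compute a list of at most $\gamma/c_2$ strings of length $n$ that includes every such string taken by $\varphi_d$ infinitely often on $C$. The constant $c_2>0$ does not depend on $C$, $F$, $\gamma$, $d$, or $n$.

Lemma 1 adapts the known fact that program size complexity computes the halting problem [12]. The computation requires $t$, which the limit measure does not supply, and Lemma 2 is used to read off its result. The latter is a form of the usual counting argument from the coding theorem.

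*Proof of Lemma 1:* Choose effectively disjoint blocks of integers $B(e,k)$ of size $4^{e+k}$, for $e,k\geqslant0$. Define a weight function as follows. If $t$ enters $W_e$ at stage $s$, then for each $k$ select the first $j\in B(e,k)$ minimizing $q_s(u_j|t)$, and put $a(u_j,t)=2^{-e-k-2}$. All other values are zero. Let $c_1$ be the constant in (3) for this function, and fix $k$ with $c_12^{k-2}>\gamma$.

On input $t$, program $d(n)$ waits for a stage $s$ at which $q_s(u_j|t)>F(j)$ for all $j\in B(e,k)$ and all $e<n$. It then reports which of $W_0,\ldots,W_{n-1}$ contain $t$ at stage $s$. The program incorporates only finitely many values of $F$.

For almost all $t\in C$, each of these finitely many $j$ satisfies (6) and $|u_j|\leqslant\nu(t)$. The program halts on such a $t$. Suppose $t$ enters some $W_e$, $e<n$, at a later stage $s'$. The $j$ selected from $B(e,k)$ then satisfies $F(j)<q_{s'}(u_j|t)\leqslant4^{-e-k}$. Thus
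$$c_12^{-e-k-2}\leqslant q(u_j|t)\leqslant\gamma F(j)<\gamma4^{-e-k},$$
contrary to the choice of $k$. The report is therefore correct. Q.E.D.

*Proof of Lemma 2:* Number the pairs $\langle d,v\rangle$ effectively. When $\varphi_d(t)=v$, put
$$a(u_{\langle d,v\rangle},t)=\sum_{|w|=|v|}q(u_{\langle d,w\rangle}|t),$$
and let all other values be zero. For given $t$ and $d$ at most one $v$ is used, so this is a weight function. Let $c_2$ be its constant in (3). If $|v|=n$ and $\varphi_d(t)=v$ for infinitely many $t\in C$, then (3) and (6) give
$$\gamma F(\langle d,v\rangle)\geqslant c_2\sum_{|w|=n}F(\langle d,w\rangle).\tag{7}$$
List the $v$ that satisfy (7). Summing (7) over them shows that there are at most $\gamma/c_2$. Q.E.D.

Together the lemmas give sets $V_n$, computable from $F$, such that
$$|V_n|\leqslant\gamma/c_2,\qquad \pi_n(t)\in V_n\ \text{ for almost all }t\in C.\tag{8}$$

*Proof of Theorem 1:* Let $Q_N\to L$ along $A$. Choose a rational $F(j)$ between $c_0L(u_j)/3$ and $c_0L(u_j)/2$. Since $c_0Q_N\leqslant q(\cdot|t_N)\leqslant Q_N$, the set $C$ fits $F$ within $4/c_0$. Put $R=\lfloor4/(c_0c_2)\rfloor$.

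Consider the strings $v$ such that $\pi_{|v|}(t)=v$ for infinitely many $t\in C$. They form a tree in which every node has a child. By (8) each level has at most $R$ nodes, so from some level $n_0$ onward every node has exactly one child.

Divide $C$ according to the value of $\pi_{n_0}$, and put the finitely many members whose value is outside the tree into any one part. There are at most $R$ parts, all infinite. On each part every $\pi_n$ is constant apart from finitely many exceptions, which means that the part is cohesive. Q.E.D.

*Corollary 1 to Theorem 1:* A set of horizons along which $Q_N$ converges has density zero and has no infinite r.e. subset. In particular, Fine's distribution has no limit as $N\to\infty$.

*Proof:* If $f$ is partial recursive, the sets $\{t:f(\nu(t))=v\}$ are r.e. and disjoint. So $f$ takes at most $R$ values infinitely often on $A$. Taking $f(N)=N\bmod k$ bounds the upper density of $A$ by $R/k$ for every $k$. If $A$ had an infinite r.e. subset, position in its enumeration modulo $R+1$ would take too many values. Q.E.D.

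## IV. Limit Measures and Scott Ideals

A *Scott ideal* is a nonempty class $\mathcal S$ of infinite sequences with two properties.

(i) Any sequence computable from finitely many members of $\mathcal S$ is in $\mathcal S$.

(ii) Any infinite binary tree computable from a member of $\mathcal S$ has an infinite path in $\mathcal S$.

The arithmetical sequences are an example. A real number or a measure *belongs to* $\mathcal S$ if it is computable from a member of $\mathcal S$.

For a limit measure $L$, let $\mathcal S(L)$ be the set of its atoms, that is, of the sequences $X$ with $\inf_nL(X(n))>0$. These are the deterministic sources for which $L$ satisfies the probability ratio inequality of [1].

*Theorem 2:* For every limit measure $L$, the class $\mathcal S(L)$ is a countable Scott ideal containing $0'$. For every probability measure $P$ belonging to it there is a $k$ such that
$$L(x)\geqslant2^{-k}P(x)\qquad\text{for all }x.\tag{9}$$
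For every $0<\epsilon<1$, some probability measure $P$ belonging to it satisfies
$$L(x)\geqslant(1-\epsilon)P(x)\qquad\text{for all }x.\tag{10}$$

By passing to a subset, we may assume that the names of the horizons defining $L$ form a cohesive set $C$. Note that $\nu(t)\to\infty$ on $C$. Say that a partial recursive $\varphi$ *represents* $X$ if, for each $n$, we have $\varphi(t)\succeq X(n)$ for almost all $t\in C$. Let $\mathcal R(C)$ be the class of represented sequences.

If $\varphi$ is defined on almost all of $C$ and $|\varphi(t)|\to\infty$ there, then $\varphi$ represents some sequence. Indeed, for each $n$ the r.e. sets $\{t:\varphi(t)\succeq x\}$ with $|x|=n$ cover almost all of $C$, so one of them contains almost all of $C$.

The proof uses three lemmas. The first is the familiar overspill argument for nonstandard models, applied to a reduced power of the kind studied by Hirschfeld [8]. Jockusch and Stephan [9] related cohesive sets to trees computable from $0'$ in a similar way.

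*Lemma 1:* $\mathcal R(C)$ is a countable Scott ideal containing $0'$.

*Proof:* Each function represents at most one sequence, so the class is countable. Let $\psi_0(t)$ be the first $\nu(t)$ bits of the approximation to $0'$ at stage $\nu(t)$. Then $\psi_0$ represents $0'$.

Suppose an oracle machine prints $Y$ when given represented sequences $X_1,\ldots,X_l$. On input $t$, compute the strings that their representing functions assign to $t$. Run the machine on these strings for $\nu(t)$ steps, stopping earlier if it reads past the end of one, and return what it has printed. This function represents $Y$, which proves (i).

For (ii), we may by (i) take a $\varphi$ representing the characteristic sequence of the tree. Let $\psi(t)$ be the first of the longest strings all of whose prefixes are marked as nodes by $\varphi(t)$. As the tree is infinite, $|\psi(t)|\to\infty$ on $C$, so $\psi$ represents some $X$. Each $X(n)$ is marked as a node by $\varphi(t)$ for almost all $t\in C$, and hence is a node. Q.E.D.

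*Lemma 2:* Inequality (9) holds for every $P$ belonging to $\mathcal R(C)$.

*Proof:* Let $P$ be computable from $X$, and let $\varphi$ represent $X$. There is a machine with oracle $X$, fair coin tosses, and a unidirectional output tape whose output begins with $x$ with probability $P(x)$ ([13], relativized). Run it for $\nu(t)$ steps with $\varphi(t)$ in place of $X$, again stopping if it reads past the end. Let $a(y,t)$ be the probability that its output is then exactly $y$, or zero if $\nu(t)$ or $\varphi(t)$ is undefined. This is a weight function.

For any fixed $s$ and almost all $t\in C$, the first $s$ steps of this run agree with those of the true run for every outcome of the tosses. Therefore
$$\liminf_{t\in C}\ \sum_{y\succeq x}a(y,t)\geqslant P(x).$$
Since $Q_N\geqslant q(\cdot|t_N)$, (3) gives $L\geqslant cP$. Q.E.D.

*Lemma 3:* For each $0<\epsilon<1$, inequality (10) holds for some $P$ belonging to $\mathcal R(C)$.

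*Proof:* Let $z$ be the limit of $q(\Lambda|t)$ on $C$, and choose a rational $r$ with $(1-\epsilon)z<r<z$. On input $t$, wait for the first stage $s$ with $q_s(\Lambda|t)>r$, and put
$$P_t(x)=q_s(x|t)/q_s(\Lambda|t).$$
The wait ends for almost all $t\in C$. It yields an exactly computed probability distribution on strings of length $\nu(t)$, with $P_t(x)\leqslant q(x|t)/r$.

List all pairs $(x_j,r_j)$ of a string and a rational. Let $\varphi(t)$ have length $\nu(t)$, with $j$th bit telling whether $P_t(x_j)>r_j$. Then $\varphi$ represents a sequence $Y$. Every comparison of $P_t(x)$ with a rational is thus eventually constant on $C$, so $P(x)=\lim P_t(x)$ exists and is computable from $Y$. It is a probability measure, and $P\leqslant(z/r)L$. Q.E.D.

*Proof of Theorem 2:* It remains to show that
$$\mathcal S(L)=\mathcal R(C).\tag{11}$$
If $X\in\mathcal R(C)$, apply Lemma 2 to the measure concentrated on $X$. Conversely, let $L(\{X\})>\epsilon>0$, and take $P$ from Lemma 3. The difference $L-(1-\epsilon)P$ is a measure of total mass $\epsilon$, so $X$ is an atom of $P$. Hence $X$ is computable from a member of $\mathcal R(C)$, and lies in $\mathcal R(C)$ by Lemma 1. Q.E.D.

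*Corollary 1 to Theorem 2:* Let $P_1,P_2,\ldots$ be the probability measures belonging to $\mathcal S(L)$. Then $L$ has the same null sets as $\sum_j2^{-j}P_j$. One limit measure $L$ is absolutely continuous with respect to another, $L'$, if and only if $\mathcal S(L)\subseteq\mathcal S(L')$.

*Proof:* By (9), a set that is null for $L$ is null for every $P_j$. By (10), a set that is null for every $P_j$ has $L$-measure at most $\epsilon$ for every $\epsilon$. This proves the first assertion and the "if" part of the second. The "only if" part follows by considering atoms. Q.E.D.

By the theorem of Blackwell and Dubins [15], two limits with the same ideal therefore come to agree, almost surely under either, in their predictions of the entire future.

Solomonoff pointed out that bounded total error, in place of the logarithmic error usual in statistics, is associated with countable families of hypotheses. For a limit measure we can identify the family of coins concerned.

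*Corollary 2 to Theorem 2:* Let $P$ be the Bernoulli measure with parameter $0<p<1$. Then $\mathrm{Err}(P,L)$ is finite if and only if $p$ belongs to $\mathcal S(L)$.

Sufficiency follows from (4) and (9). Necessity is proved in Appendix B.

## V. A Limit Measure for Every Scott Ideal Containing $0'$

*Theorem 3:* For every countable Scott ideal $\mathcal S$ containing $0'$ there is a limit measure $L$ with $\mathcal S(L)=\mathcal S$.

We follow the plan of Scott's construction [6], alternately putting a sequence into $\mathcal R(C)$ and keeping a function from representing anything outside $\mathcal S$.

A *list* is a finite sequence of pairs $(\psi_0,X_0),\ldots,(\psi_l,X_l)$ of partial recursive functions and infinite sequences, in which $X_0=0'$ and $\psi_0$ is the function defined in Lemma 1 of Theorem 2. It determines the decreasing r.e. sets
$$G_k=\{t:\ |t|\geqslant k,\ \ \psi_j(t)\succeq X_j(k)\text{ for all }j\leqslant l\}.\tag{12}$$
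An index of $G_k$ is computable from $X_0,\ldots,X_l$. Call the list *consistent* if every $G_k$ meets the set $T$ of (5). Since $T$ is an infinite set of names, the list with the single pair $(\psi_0,0')$ is consistent.

The following lemma uses the idea of Kripke's flexible predicates [7].

*Lemma 1:* For every consistent list there is a partial recursive $\varphi$ such that, for all $k$ and $x$, some $t\in G_k\cap T$ has $\varphi(t)\succeq x$.

*Proof:* Say that $(k,x)$ is a failure for $e$ if no $t\in G_k\cap T$ has $\varphi_e(t)\succeq x$. By (5), this relation is decidable from $X_0,\ldots,X_l$. So there is a machine which, with these oracles and input $e$, examines the pairs in a fixed order and outputs the $x$ of the first failure. If there is no failure it runs forever.

By the recursion theorem, choose $e$ such that $\varphi_e(t)$ is the output of this machine on input $e$ with oracles $\psi_0(t),\ldots,\psi_l(t)$. The value is undefined if one of these strings is undefined or the machine reads past its end.

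Suppose $e$ has a failure, and let $(k,x)$ be the first. With the true oracles the machine outputs $x$ after reading only their first $k'$ bits, for some $k'\geqslant k$. By consistency there is a $t\in G_{k'}\cap T$. Its strings $\psi_j(t)$ agree with the true oracles on those bits, so $\varphi_e(t)=x$. But $t\in G_k\cap T$, so $(k,x)$ is not a failure. This contradiction shows that $\varphi_e$ has the required property. Q.E.D.

*Proof of Theorem 3:* Let $\mathcal S=\{Y_0,Y_1,\ldots\}$. Starting from the list with one pair, we build longer consistent lists whose sequences all lie in $\mathcal S$. Stage $s$ has two steps.

First, take $\varphi$ from Lemma 1 and append $(\varphi,Y_s)$. By the lemma, the list remains consistent.

Second, with $G_k$ now referring to this list, form the tree
$$\{x:\ \text{some }t\in G_{|x|}\cap T\text{ has }\varphi_s(t)\succeq x\}.\tag{13}$$
By (5) it is computable from the sequences in the list. If it is infinite, take a path $X\in\mathcal S$ and append $(\varphi_s,X)$. Consistency is preserved by the definition of the tree. If it is finite, append nothing.

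At the end of stage $s$, choose a member of $G_s\cap T$ for the current list. Its length is at least $s$, so the chosen names form an infinite set. Let $C$ be a cohesive subset of that set. For every list used in the construction and every $k$, almost all of $C$ lies in the corresponding $G_k\cap T$. Hence $\psi$ represents $X$ for every pair $(\psi,X)$ ever appended, and $\mathcal S\subseteq\mathcal R(C)$.

Conversely, suppose $\varphi_s$ represents $Y$. For each $k$, almost all members of $C$ witness that $Y(k)$ is in the tree (13) of stage $s$. That tree was therefore infinite, and a pair $(\varphi_s,X)$ with $X\in\mathcal S$ was appended. Thus $Y=X\in\mathcal S$.

By Theorem 1, $C$ defines a limit measure $L$. By (11), $\mathcal S(L)=\mathcal R(C)=\mathcal S$. Q.E.D.

*Corollary 1 to Theorem 3:*

(a) For any countable family of probability measures, computable or not, some limit measure satisfies (9) for every member.

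(b) A sequence is an atom of every limit measure if and only if it is computable from $0'$.

(c) Every limit measure has an atom that is Martin-Löf random relative to $0'$.

*Proof:* Any countable set of sequences can be enlarged to a countable Scott ideal containing $0'$, which gives (a).

In (b), sufficiency is part of Theorem 2. For necessity we use the cone avoidance theorem [14]: if $X$ is not computable from $Z$, then every infinite binary tree computable from $Z$ has a path $Y$ such that $X$ is not computable from $Y$ and $Z$. Repeated application, starting with $Z=0'$, produces a countable Scott ideal that contains $0'$ and omits $X$.

For (c), the complement of a level of the universal Martin-Löf test relative to $0'$ is the set of paths of an infinite tree computable from $0'$. Apply property (ii). Q.E.D.

Thus no limit measure learns only what all of them learn. Each predicts, with finitely many mistakes, some sequence that is random even relative to the halting problem.

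## VI. Turing Degrees of the Limit Measures

An oracle *computes* a real-valued function on strings if it can approximate the values to any requested accuracy.

*Theorem 4:* For every limit measure $L$ there is a sequence $\tau$ such that the following conditions on an oracle are equivalent: it computes $\tau$; it computes $L$; it computes a function lying between two positive constant multiples of $L$. The Turing degrees of these sequences $\tau$ are exactly the degrees $\geqslant0''$.

*Proof:* Let $C$ be a cohesive set of names defining $L$. Let bit $e$ of $\tau$ be 1 when $W_e$ contains almost all of $C$. For each $x$ and each rational $r$, the sequence $\tau$ tells whether $q(x|t)>r$ for almost all $t\in C$. So it computes the limits of the $q(x|t)$, and hence $L$.

An oracle that computes $L$ within constant factors computes a function $F$ that $C$ fits within some $\gamma$. It therefore computes the sets $V_n$ of (8), and $\tau(n)\in V_n$ for every $n$. The tree of strings whose prefixes all lie in the respective $V_n$ has bounded width, so $\tau$ is an isolated path, and the oracle computes it. This last step is Meyer's argument in [11]. The three conditions are thus equivalent.

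Next, $W_e$ is infinite if and only if almost all of $C$ lies in the r.e. set
$$\{t: W_e\text{ has more than }|t|\text{ elements}\}.$$
So $\tau$ computes the set of indices of infinite r.e. sets, which has degree $0''$.

Finally, let $Z$ be any sequence that computes $0''$. Call an r.e. set *large* if its intersection with $T$ is infinite. By (5), $0''$ decides largeness. Every large set $H$ has two disjoint large subsets. To see this, note that $T\cap H$ also satisfies (5), and apply Lemma 1 of Theorem 3 with $T\cap H$ in place of $T$ to the list with one pair. The conditions $\varphi(t)\succeq0$ and $\varphi(t)\succeq1$ cut out the two subsets.

Let $H_0$ be the set of all strings. Given $H_e$, let $H_e'=H_e\cap W_e$ if that set is large, and $H_e'=H_e$ otherwise. Using $0''$, find the first pair of indices of disjoint r.e. sets whose intersections with $H_e'$ are both large. Let $H_{e+1}$ be the first or the second intersection according to bit $e$ of $Z$.

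For each $e$ choose a member of $H_e\cap T$ of length at least $e$, and let $C$ be a cohesive subset of the names chosen. Almost all of $C$ lies in each $H_e\cap T$. Bit $e$ of the resulting $\tau$ is 1 exactly when $H_e\cap W_e$ is large, so $Z$ computes $\tau$. Conversely, $\tau$ computes $0''$ and can retrace the construction, recovering bit $e$ of $Z$ by asking which of the two intersections contains almost all of $C$. Q.E.D.

## VII. Total Square Error with a Receding Horizon

Instead of passing to a limit, one may keep the horizon ahead of the data. A *schedule* is a function $h$ with $h(i)>i$. It defines a probability measure $Q^h$ by
$$Q^h(b|x)=Q_{h(i)}(xb)/Q_{h(i)}(x),\qquad |x|=i,\ \ b\in\{0,1\}.\tag{14}$$

The schedule $h(i)=i+1$ gives Chaitin's length-conditional probability normalized by [1, (6)]. Solomonoff asked whether the ratio inequality survives that normalization. Hutter [17] observed that prefix complexity is unsuitable for one-step prediction, since changing the last bit changes it by only a constant. The next theorem shows that no recursive amount of lookahead repairs the defect.

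*Theorem 5:* Let $\epsilon_i=Q^h(1|0^i)$ be the error at step $i$ on the sequence of zeros.

(a) If $\epsilon_i\to0$, then $\max_{j\leqslant i}h(j)$ eventually exceeds every recursive function of $i$. In particular, $Q^h(0^n)\to0$ for every recursive $h$.

(b) If $\sum\epsilon_i^2<\infty$ and $h$ is computable from an r.e. set $B$, then $B$ computes $0'$.

*Proof:* Since $q\leqslant1$, we have $\epsilon_i\geqslant q(u_i|t_{h(i)})$.

For (a), it suffices to consider an increasing recursive $g$ with $g(i)>i$. Let $i_0=0$ and $i_{k+1}=g(i_k)$. Put $a(u_{i_k},t)=1/2$ when $i_k<\nu(t)\leqslant i_{k+2}$, and let other values be zero. For each $t$ at most two $k$ qualify, so this is a weight function. By (3), $h(i_k)\leqslant i_{k+2}$ implies $\epsilon_{i_k}\geqslant c/2$. Hence for large $k$ and $i_k\leqslant i<i_{k+1}$,
$$h(i_k)>i_{k+2}>g(i).$$
It follows that for recursive $h$ the $\epsilon_i$ do not tend to zero, and $\prod(1-\epsilon_i)=0$.

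For (b), let $n_0=0$ and $n_{k+1}=h(n_k)$. If $e$ enters $0'$ at stage $s$, try for $s$ steps to compute $n_0,\ldots,n_{8^e}$, using as oracle the part of $B$ enumerated by stage $s$. If this yields a strictly increasing list $n_k'$, add $2^{-e-1}$ to $a(u_{n_k'},t)$ whenever $k<8^e$ and $\nu(t)=n_{k+1}'$. For each $t$, each $e$ contributes at most once, so $a$ is a weight function.

If the list obtained for $e$ is correct, (3) gives $\sum\epsilon_i^2\geqslant8^ec^24^{-e-1}$. This can happen for only finitely many $e$. Using $B$, find a stage $s(e)$ that exceeds the running time of the true computation and by which all members of $B$ queried in it have been enumerated. An $e$ entering $0'$ after stage $s(e)$ produces the correct list. So, with finitely many exceptions, $e\in0'$ if and only if it has entered by stage $s(e)$. Q.E.D.

Part (b) is sharp. Although no limit measure is computable from $0'$, a successful schedule is.

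*Theorem 6:* There is a schedule $h$ computable from $0'$ such that $\sup_nD_n(P,Q^h)$ and $\mathrm{Err}(P,Q^h)$ are finite for every computable probability measure $P$.

We choose each horizon so as nearly to maximize a semicomputable score, in the spirit of Friedberg's construction of a maximal set [18]. The prediction errors then telescope.

*Proof:* Let $P_1,P_2,\ldots$ effectively list the partial recursive functions from strings to positive rationals. Call $e$ *sound to depth $i$* if $P_e$ is defined, normalized, and additive on strings of length at most $i$. This relation is r.e. Call $e$ *sound* if it is sound to every depth.

Apply (3) to the weight function that gives each $y$ of length $\nu(t)$ the sum of $2^{-e}P_e(y)$ over the $e$ sound to depth $\nu(t)$. We obtain an integer $k_0\geqslant0$ such that $q(x|t_N)\geqslant2^{-e-k_0}P_e(x)$ for every sound $e$ and $|x|\leqslant N$.

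If $e$ is sound to depth $i$, define
$$g_e(i,t)=\max\Bigl\{0,\ e+k_0+\sum_{|x|=i}P_e(x)\lg\frac{q(x|t)}{P_e(x)}\Bigr\},\tag{15}$$
where $\lg0=-\infty$. Otherwise let $g_e(i,t)=0$. These functions are uniformly semicomputable, and $0\leqslant g_e\leqslant e+k_0$ by Jensen's inequality.

For $t=t_N$ and $i\leqslant N$, the sum in (15) equals $\lg q(\Lambda|t)-D_i(P_e,Q_N)$. So $g_e(i,t_N)$ is nonincreasing for $i\leqslant N$. For sound $e$ the second argument of the maximum is nonnegative, and therefore
$$g_e(i,t_N)-g_e(i+1,t_N)=D_{i+1}(P_e,Q_N)-D_i(P_e,Q_N),\qquad i<N.\tag{16}$$

Put
$$\Phi(i,t)=\sum_e2^{-e}g_e(i,t),\qquad \alpha_i=\sup\{\Phi(i,t):t\in T,\ \nu(t)\geqslant i\}.$$
The function $\Phi$ is nonnegative, bounded, and semicomputable. For rational $r$, the statement $\alpha_i>r$ says that a certain r.e. set meets $T$. By (5), $0'$ therefore computes the $\alpha_i$. It also decides membership in $T$, by (5) applied to singletons.

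Using $0'$, search for a $t\in T$ with $\nu(t)\geqslant i+1$ and $\Phi(i+1,t)>\alpha_{i+1}-2^{-i}$, and set $h(i)=\nu(t)$. Then
$$\Phi(i,t)-\Phi(i+1,t)\leqslant\alpha_i-\alpha_{i+1}+2^{-i}.$$
Every $e$ contributes a nonnegative term to the left side. Also, $Q^h$ and $Q_{h(i)}$ have the same conditional probabilities after $i$ bits. For sound $e$, (16) thus gives
$$2^{-e}\bigl(D_{i+1}(P_e,Q^h)-D_i(P_e,Q^h)\bigr)\leqslant\alpha_i-\alpha_{i+1}+2^{-i}.$$
Summing over $i$,
$$D_n(P_e,Q^h)\leqslant2^e(\alpha_0+2).\tag{17}$$

Now let $P$ be any computable probability measure. The measure $\frac34P(x)+\frac14 2^{-|x|}$ has computable, positive conditional probabilities. Replace each pair of them at depth $i$ by rationals that sum to 1 and are at least $1-2^{-i-3}$ times the original values. The result is a sound $P_e$ with $P_e\geqslant P/2$.

Write $\lg^+=\max(\lg,0)$, and evaluate all measures at $X(n)$. Since $\lg^+w\leqslant w$, we have $E_{P_e}\lg^+(Q^h/P_e)\leqslant1$. Hence
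$$D_n(P,Q^h)\leqslant1+2E_{P_e}\lg^+(P_e/Q^h)\leqslant3+2D_n(P_e,Q^h).$$
The theorem follows from (17) and (4). Q.E.D.

The bound (17) is far larger than the one available at a fixed horizon, and we do not claim that it is optimal. Theorems 5 and 6 determine which r.e. oracles compute a successful schedule. We have not determined this for arbitrary oracles.

## Appendix A

We prove (5) for the names $N^*$. Downey, Liu, Ng, and Turetsky [5, Proposition 5.2] construct a universal one-argument prefix machine $V$ and an infinite semilow set $T_0$, each member $p$ of which is a shortest $V$-program for $V(p)$. We transfer this set to $U$.

Choose $d$ such that shortest program lengths for $V$ and $U(\cdot,\Lambda)$ differ by at most $d$. Let $\rho(p)$ be the number of $r$ with $|r|\leqslant|p|+d$ and $U(r,\Lambda)=V(p)$. If $p\in T_0$ and $N=V(p)$, these programs include $N^*$. The coding theorem, applied to $m$ itself, gives
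$$\rho(p)\,2^{-|N^*|-2d}\leqslant m(N|\Lambda)\leqslant c^{-1}2^{-|N^*|}.$$
So $\rho$ is positive and bounded on $T_0$. Let $\rho_0$ be the largest value it takes infinitely often there, and choose $l$ such that $\rho(p)\leqslant\rho_0$ for all $p\in T_0$ with $|p|\geqslant l$.

Define a partial recursive $f$ on strings $p$ of length at least $l$. It waits until $\rho_0$ of the programs counted by $\rho(p)$ have appeared, and outputs the lexicographically first of the shortest among them. On $T_0$ the function $f$ is defined infinitely often, and wherever it is defined $f(p)=V(p)^*$.

Thus $T=f(T_0)$ consists of names. It is infinite because $|f(p)|\geqslant|p|-d$ on $T_0$. Finally, $W_e$ meets $T$ exactly when the r.e. set $f^{-1}(W_e)$ meets $T_0$, and $0'$ can decide this. Q.E.D.

## Appendix B

We prove necessity in Corollary 2 to Theorem 2. The argument is related to Vovk's result [19] that computable estimators can be superefficient only at computable parameters.

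We use the criterion of Kabanov, Liptser, and Shiryaev [16, Ch. VII, §6]. If $L$ is positive on all strings, then $P$ is absolutely continuous with respect to $L$ if and only if, with $P$-probability one,
$$\sum_i\sum_{b}\Bigl(\sqrt{P(b|X(i))}-\sqrt{L(b|X(i))}\Bigr)^2<\infty.$$
Since $(\sqrt v-\sqrt w)^2\leqslant(v-w)^2/v$ and $0<p<1$, finiteness of $\mathrm{Err}(P,L)$ implies this condition.

Let $f_n(X)$ be the frequency of ones in $X(n)$, and put
$$J_k(r)=\{X:\ |f_n(X)-r|\leqslant n^{-1/3}\text{ for all }n\geqslant k\}.$$
By Hoeffding's inequality, $P(J_k(p))>0$ for some $k$, and so $L(J_k(p))>0$. By Corollary 1 to Theorem 2 there are a $Y\in\mathcal S(L)$, a probability measure $\mu$ computable from $Y$, and a rational $\delta>0$ with $\mu(J_k(p))\geqslant\delta$.

The sets $J_k(r)$ are disjoint for different $r$, so only finitely many $r\in[0,1]$ satisfy $\mu(J_k(r))\geqslant\delta$. The other $r$ form a set that is effectively open relative to $Y$. Indeed, $\mu(J_k(r))<\delta$ holds exactly when finitely many cylinders, whose union has measure greater than $1-\delta$, are each excluded by a strict inequality $|f_n-r|>n^{-1/3}$ with $n\geqslant k$. Hence $p$ is an isolated point of a subset of $[0,1]$ that is effectively closed relative to $Y$, and is computable from $Y$. Q.E.D.
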